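# Why Is Forward Information Sufficient for Control?

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation trained without rewards is useful for reinforcement learning (RL) only if it keeps what later tasks will need. Rakelly, Gupta, Florensa and Levine showed that maximizing the forward information $I(Z_{t+1};Z_t,A_t)$ guarantees this: states merged by a maximizer have the same optimal $Q$-values for every state-based reward. In this paper, we prove their theorem with Bayes' rule and one application of Gibbs' inequality. The forward information that a representation loses equals the KL divergence between true transitions and transitions simulated through the representation. A maximizer loses none, so the simulation is exact. The proof covers stochastic representations, arbitrary latent spaces and state-dependent data collection policies.

## 1 Introduction

RL agents often compress their observations before the task is known. Compression can make a task unsolvable: a robot that encodes a full cup and an empty cup identically cannot decide which one to refill. It is therefore important to know which training objectives rule out such losses.

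Rakelly et al. [1] answered this question for three mutual information (MI) objectives. Their main theorem, Proposition 1 of [1], says that every maximizer of forward information preserves the optimal $Q$-function for all rewards. They also gave counterexamples for the other two objectives. Their proof of the theorem follows the information that the representation carries about the future return, and then converts an equality of informations into an equality of return distributions.

In this paper we replace both steps with one computation. Given a state and an action, we simulate a transition by encoding the state, predicting the next code, and decoding it. We show that this simulation is exact for a maximizer. Since the simulation sees the current state only through its code, the theorem follows. The argument needs no auxiliary lemma, chain rule or data processing inequality. For completeness, we also give short versions of the two counterexamples.

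## 2 Related Work

We first review existing arguments for sufficiency, and then the origins of the identity that we use.

**Sufficiency of forward information.** The proof in [1] rests on two lemmas. The first uses four chain-rule expansions and repeated data processing to show that information about the return is preserved. The second uses Jensen's inequality to recover the conditional law of the return. Zheng et al. [2] consider action representations and longer horizons. They follow the same route and quote the second lemma.

**Information and sufficient statistics.** Equality in the data processing inequality characterizes sufficient statistics [3]. This connection has been developed for contrastive learning [4] and for world models [5, Appendix A.4]. It also gives the shortest alternative proof that we know. One establishes

$$I(Z_{t+1};Z_t,A_t)\le I(S_{t+1};Z_t,A_t)\le I(S_{t+1};S_t,A_t),$$

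rewrites the second gap as a conditional MI by the chain rule, and deduces a conditional independence from its vanishing. That argument treats the two encodings separately, and each data processing step rests in turn on the chain rule and Gibbs' inequality. Our proof handles both encodings with a single use of Gibbs' inequality.

**Co-clustering and Markov aggregation.** Writing a loss of MI as a KL divergence is an established idea. Dhillon, Mallela and Modha [6] do so for deterministic clusterings of two variables, and Equation (2) below is their identity adapted to stochastic encoders. Deng, Mehta and Meyn [7] similarly compare a Markov chain with an aggregated chain lifted back to the original states. Amjad, Blöchl and Geiger [8] study stochastic aggregations, in which the Bayes decoder also appears. Our contribution is the observation that this identity alone proves the theorem of [1].

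**State abstraction in RL.** The sufficiency criterion comes from Li, Walsh and Littman [9]. Our proof shows that merged states have identical transition distributions, a property that Misra et al. [10] call forward kinematic inseparability and learn by contrastive estimation. Allen et al. [11] use related density-ratio conditions to obtain Markov abstractions.

## 3 Representation Learning for RL

This section recalls the setting of [1].

### 3.1 Preliminaries

**Reinforcement learning.** A Markov decision process (MDP) has discrete state and action alphabets $\mathcal S$ and $\mathcal A$, transition probabilities $\mathcal T(s'|s,a)$, a reward $r:\mathcal S\to\mathbb R$, and a discount $\gamma>0$. As in the proof in [1, Appendix A.1], $Q$-values count the rewards received *after* the action. Thus

$$Q_r^*(s,a)=\gamma\sum_{s'}\mathcal T(s'|s,a)\,V_r^*(s'),\tag{1}$$

where $V_r^*(s')$ is the optimal expected return from $s'$ over the remaining steps, including $r(s')$. The horizon may be finite or infinite, provided these values are defined.

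**Mutual information.** The KL divergence is $D_{KL}(P\|\hat P)=\mathbb E_P\log(P/\hat P)$, and the MI is $I(Y;X)=\mathbb E\log\big(p(y|x)/p(y)\big)$. We use only *Gibbs' inequality*: for probability distributions, $D_{KL}(P\|\hat P)\le0$ forces $P=\hat P$. Indeed, applying $\log u\le2(\sqrt u-1)$ to $u=\hat P/P$ gives

$$D_{KL}(P\|\hat P)\ \ge\ 2-2\sum\sqrt{P\hat P}\ =\ \sum\Big(\sqrt P-\sqrt{\hat P}\Big)^2.$$

**Representations.** Encoders are allowed to be random.

**Definition 1.** A *stochastic representation* $\phi$ assigns to each state $s$ a distribution $\phi(s)=\phi(\cdot|s)$ on a latent space $\mathcal Z$. The identity representation $\mathrm{id}$ outputs the state itself.

We write $(S,A,Z,S',Z')$ for $(S_t,A_t,Z_t,S_{t+1},Z_{t+1})$. The pair $(S,A)$ is drawn from the data distribution $p(s,a)$, and $S'$ is drawn from $\mathcal T$. The codes $Z$ and $Z'$ are then drawn independently from $\phi(S)$ and $\phi(S')$. The letter $p$ denotes marginals and conditionals of this joint law. Conditional distributions given values of probability zero may be chosen arbitrarily.

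The space $\mathcal Z$ need not be discrete. In that case, read probabilities of codes as densities with respect to the law of $Z$, and sums over codes as integrals. These densities exist whenever every state has positive probability.

### 3.2 Sufficient Representations

A representation *aliases* $s_1$ and $s_2$ if $\phi(s_1)=\phi(s_2)$.

**Definition 2.** A representation is *$Q^*$-sufficient* for a reward $r$ if $Q_r^*(s_1,a)=Q_r^*(s_2,a)$ for all aliased states $s_1,s_2$ and all actions $a$. An objective is *sufficient* for $r$ if each of its maximizers is $Q^*$-sufficient for $r$.

As in [1], maximization is over all stochastic representations, so the identity is a competitor.

## 4 Mutual Information Objectives

The three objectives of [1] are as follows, with $k\ge1$.

**Forward information:** $\ \mathbb J_{fwd}(\phi)=I(Z_{t+1};Z_t,A_t)$.

**State-only transition information:** $\ \mathbb J_{state}(\phi)=I(Z_{t+k};Z_t)$.

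**Inverse information:** $\ \mathbb J_{inv}(\phi)=I(A_t;Z_{t+k}\mid Z_t)$.

We take $\mathbb J_{fwd}(\mathrm{id})$ to be finite, which is automatic for finite $\mathcal S$. For infinite alphabets this condition is implicit in [1], where information terms are cancelled, and the theorem is false without it (Appendix A.2).

## 5 Sufficiency Analysis

The coverage assumption of [1] is that the state occupancy and the data collection policy have full support. We use it in the form $p(s,a)>0$ for all $s$ and $a$.

### 5.1 Forward Information

We show that a maximizer of $\mathbb J_{fwd}$ simulates the environment exactly. The proof below is complete.

**Proposition 1** (Rakelly et al. [1]). *Suppose $p(s,a)>0$ for all $s,a$, and let $\phi$ maximize $\mathbb J_{fwd}$. If $\phi(s_1)=\phi(s_2)$, then $Q_r^*(s_1,a)=Q_r^*(s_2,a)$ for every action $a$ and every reward $r:\mathcal S\to\mathbb R$.*

*Proof.* Compare the true law $P$ of $(S,A,Z,S',Z')$ with a simulated law $\hat P$:

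$$
\begin{aligned}
P&=p(s,a)\,\phi(z|s)\;\mathcal T(s'|s,a)\,\phi(z'|s')&&\text{(step, then encode)},\\
\hat P&=p(s,a)\,\phi(z|s)\;p(z'|z,a)\,p(s'|z')&&\text{(predict, then decode)}.
\end{aligned}
$$

Wherever $P>0$, Bayes' rule gives $\phi(z'|s')/p(s'|z')=p(z')/p(s')$. Hence

$$D_{KL}(P\|\hat P)=\mathbb E_P\log\frac{\mathcal T(s'|s,a)}{p(s')}-\mathbb E_P\log\frac{p(z'|z,a)}{p(z')}=\mathbb J_{fwd}(\mathrm{id})-\mathbb J_{fwd}(\phi).\tag{2}$$

For a maximizer this is at most $0$, so $P=\hat P$ by Gibbs' inequality. Divide by $p(s,a)$ and sum over $z,z'$:

$$\mathcal T(s'|s,a)=\sum_{z,z'}\phi(z|s)\,p(z'|z,a)\,p(s'|z').\tag{3}$$

Thus $\mathcal T(\cdot|s,a)$ depends on $s$ only through $\phi(s)$. By (1), so does $Q_r^*(s,a)$. $\square$

The proof uses no property of $V_r^*$. Replacing it with the value function of any policy shows that aliased states agree on that policy's $Q$-function too, a strengthening also noted in [1]. Appendix A.1 carries out the same computation for continuous states and actions.

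The timing of rewards in (1) matters. The preliminaries of [1] also display a Bellman equation that includes the current reward $r(s)$, and under that convention equality of $Q$-values can fail. For example, if each state is drawn independently of the past, the constant representation maximizes $\mathbb J_{fwd}$ and aliases states with different rewards. For that convention, (3) shows that the $Q$-values of aliased states differ by exactly $r(s_1)-r(s_2)$ for every action, so their optimal actions still coincide.

### 5.2 State-Only Transition Information

The next two examples use the failure mechanisms identified in [1]. In the first, random actions hide all dependence between successive states. We write $\oplus$ for addition modulo $2$.

**Proposition 2** ([1]). *There are an MDP and a reward for which $\mathbb J_{state}$ is not sufficient.*

*Proof.* Let $\mathcal S=\mathcal A=\{0,1\}$, $s'=s\oplus a$ and $r(s)=s$. Under uniformly random actions, the states are independent fair bits. Every representation therefore has $\mathbb J_{state}=0$, and the constant representation is a maximizer. It is not sufficient, because the unique optimal action in state $s$ is $1\oplus s$. $\square$

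### 5.3 Inverse Information

In the second example, the right action depends on a bit that the agent does not control.

**Proposition 3** ([1]). *There are an MDP and a reward for which neither $\mathbb J_{inv}$ nor $\mathbb J_{inv}+I(R_t;Z_t)$ is sufficient, where $R_t=r(S_t)$.*

*Proof.* Let the state be $(x,y,w)\in\{0,1\}^3$, with reward $w$. Action $a\in\{0,1\}$ leads to $(\xi,\,a,\,x\oplus a)$, where $\xi$ is a fresh fair bit. Uniformly random actions give a uniform steady state. Take $Z=(y,w)$.

For $k=1$, the next code reveals the action, so $\mathbb J_{inv}$ attains its upper bound $\log2$. For $k\ge2$, the state $S_{t+k}$ is independent of $(S_t,A_t)$, so every representation has $\mathbb J_{inv}=0$. The code also reveals the reward, so it maximizes $I(R_t;Z_t)$. Thus $Z$ maximizes both objectives. However, it omits $x$, and the unique optimal action is $1\oplus x$. $\square$

## 6 Discussion

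Equation (2) explains why forward information is sufficient. The amount by which a representation falls short of the maximum is exactly the KL error of simulating a transition through it. Rewards play no part until the last line of the proof.

Exact simulation can demand more than control does. Let $\mathcal S=\mathcal A=\{0,1\}$ and $s'=a$, with uniformly random actions. By (1), the constant representation is $Q^*$-sufficient for every reward. On the other hand, $Z$ is independent of $(A,Z')$ and $A=S'$, so in steady state $\mathbb J_{fwd}(\phi)=I(Z';S')=I(Z;S)$. Every maximizer therefore keeps a full bit. Rakelly et al. [1, Section 7] conjectured that no generally sufficient representation holds less information than the smallest maximizer. If sufficiency is read as in Definition 2 and information as $I(Z;S)$, this example refutes the conjecture.

## A Appendix

The proof of Proposition 1 does not depend on this appendix.

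### A.1 Continuous States and Actions

On general spaces, MI is the expected logarithm of the density of the joint law with respect to the product of its marginals. It is infinite if no such density exists.

**Proposition 4.** *Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces, let $\mathbb J_{fwd}(\mathrm{id})<\infty$, and let $\phi$ maximize $\mathbb J_{fwd}$. There is a set $G\subseteq\mathcal S\times\mathcal A$ of full data probability with the following property. If $(s_1,a),(s_2,a)\in G$ and $\phi(s_1)=\phi(s_2)$, then $\mathcal T(\cdot|s_1,a)=\mathcal T(\cdot|s_2,a)$. Consequently $Q_r^*(s_1,a)=Q_r^*(s_2,a)$ for every reward whose values are defined.*

*Proof.* Let $P$ be the true joint law, and let $M$ be the product of the laws of $(S,A,Z)$ and $(S',Z')$. By finiteness, the law of $(S,A,S')$ has a density $f(s,a,s')$ with respect to the product of the laws of $(S,A)$ and $S'$. Both $P$ and $M$ generate the codes from the states by $\phi$, so $P=fM$.

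Passing to marginals, the law of $(Z,A,Z')$ has a density $g(z,a,z')$ with respect to the corresponding marginal of $M$, which is the product of the laws of $(Z,A)$ and $Z'$. Hence $\hat P=gM$ is a probability measure. Since $g>0$ holds $P$-almost surely,

$$D_{KL}(P\|\hat P)=\mathbb E_P\log f-\mathbb E_P\log g=\mathbb J_{fwd}(\mathrm{id})-\mathbb J_{fwd}(\phi)\le0.$$

Thus $P=\hat P$. For each Borel set $B\subseteq\mathcal S$ and almost every $(s,a)$, it follows that

$$\mathcal T(B|s,a)=\int\phi(dz|s)\int_Bp(ds')\int\phi(dz'|s')\,g(z,a,z').$$

Let $G$ be the set on which this holds for all $B$ in a countable generating algebra. The right side depends on $s$ only through $\phi(s)$, and probability measures that agree on a generating algebra are equal. The integral form of (1) gives the claim about $Q_r^*$. $\square$

### A.2 Necessity of the Qualifications

**Finite information.** Consider an MDP with one action, whose state $(u,b)$ never changes. Let $u$ be a discrete variable of infinite entropy, and let $b$ be an independent fair bit. The representation $Z=u$ has $\mathbb J_{fwd}=\infty$, so it is a maximizer. It is not sufficient for the reward $b$.

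**The null set in Proposition 4.** Consider an MDP with one action and a uniform state in $[0,1)$. Let the next state be uniform on the half-interval containing the current one, so that $\mathbb J_{fwd}(\mathrm{id})=\log2$. Modify the identity by encoding the single state $1/4$ as $3/4$. The objective is unchanged, so this is still a maximizer. The two aliased states have different $Q$-values when the reward is the indicator of $[1/2,1)$.
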